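# On the support and the complexity of rank-one closures: the multi-index assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Dokka, Mourtos and Spieksma measure separation algorithms by the support of the point to be separated, because extreme points of a linear relaxation with few rows are sparse. We show that this sparsity can be lost after one round of cuts. Our main results hold for the $\{0,\frac12\}$-closure, the Chvátal closure and the split closure of the axial $k$-index assignment problem of order $n$. For $k=3$, these closures have extreme points with $\Omega(n^3)$ positive components. For $n=20$ and $k$ a multiple of three, they have extreme points with $2^{\Omega(k)}$ positive components. Next, let $n=20$ and let the costs be given by a decision diagram, so that columns are priced by a shortest path computation. Both the linear relaxation and the integer program can then be solved in polynomial time, but deciding whether the closure bound equals the integer optimum is EXP-complete. So the closure bound cannot be computed in polynomial time, unconditionally. If additional variables and constraints are permitted, exponential support and EXP-hardness extend to Chvátal and split closures of every fixed rank. All these lower bounds concern exact closures.

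## 1 Motivation

The linear relaxation of the axial three-index assignment problem has $n^3$ variables and $3n$ equations. Its extreme points therefore have at most $3n$ positive components. Dokka, Mourtos and Spieksma [14] use this fact to argue that a separation algorithm should be analysed in terms of $T=|sup(x)|$, the size of the support of its input. They separate both classes of clique inequalities in $O(T)$ time. They expect similar gains for other formulations with many more variables than constraints, and they set aside formulations solved by column generation.

The bound $T\le 3n$ applies to the first iteration of a cutting plane algorithm, and every added cut weakens it by one. At the other end, the extreme points of the integer hull have $T=n$. The value of a bound in terms of $T$ thus depends on what happens in between: *does an optimal solution stay sparse once a class of cuts has been separated to exhaustion?* With column generation the question is more pressing, since a dense solution cannot even be written down.

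We answer this question for the standard classes of rank-one cuts. Let $Q$ be the $\{0,\frac12\}$-closure, the Chvátal closure or the split closure of the linear relaxation.

- For three indices there are costs for which every optimal point of $Q$ has $T=\Omega(n^3)$ (Theorem 1). This is the largest possible order.
- For $k=3q$ index sets of size 20, with $q\ge7$, there are costs for which every optimal point of $Q$ has $T\ge 2^{q-2}$ (Theorem 2). Extreme points of the relaxation have $T\le 20k$, and assignments have $T=20$.
- For index sets of size 20 and costs given by a decision diagram, it is EXP-complete to decide whether $Q$ closes the integrality gap. On the same instances, the relaxation and the integer program are solvable in polynomial time (Theorem 3).
- With additional variables and constraints, it is EXP-hard to decide whether the $t$-th Chvátal or split closure is empty, for every fixed $t\ge1$ (Theorem 4).

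Theorem 3 is our main result. It exhibits a standard relaxation that is provably harder to solve than the integer program it relaxes.

Section 2 reviews earlier work, and Section 3 outlines the argument. Section 4 describes the split closure near one particular point. We use this description to bound the support in Section 5 and to prove hardness in Section 6.

## 2 An overview of related work

### 2.1 Bounds on the support

An integer program in standard form with $m$ equations and matrix entries bounded by $\Delta$ has, if it has an optimum, one with support $O(m\log(m\Delta))$; see Eisenbrand and Shmonin [17] and Aliev et al. [1]. Some relaxations with exponentially many cuts are also sparse. For example, extreme points of the subtour polytope on $n$ cities have at most $2n-3$ positive components (Boyd and Pulleyblank [7]). Theorem 2 shows that no bound polynomial in $m$ holds for the Chvátal or split closure, even when $\Delta=1$. We know of no earlier result of this kind.

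### 2.2 The complexity of closures

Separation is NP-hard for $\{0,\frac12\}$-cuts (Caprara and Fischetti [8]), Chvátal–Gomory cuts (Eisenbrand [15]) and split cuts (Caprara and Letchford [9]). Cornuéjols and Li [11] prove that emptiness of the Chvátal closure is NP-complete to decide, and Del Pia [13] relates polytopes of Chvátal rank one to hard lattice problems. Bhardwaj and Narayanan [4] construct split closures with exponentially many facets in dimension three. Exponential lower bounds on the length of cutting plane proofs are also known (Pudlák [24]). On the positive side, closures of fixed rank of packing polytopes can be approximated efficiently; see Eisenbrand et al. [16].

In these works the columns are listed in the input. The support of a point is then bounded by the input size, and a lower bound on the optimum over the first closure has a short certificate.

### 2.3 Implicit formulations

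Rank-one cuts on a set partitioning master problem are widely used in branch-cut-and-price; see Jepsen et al. [21] and Petersen et al. [23]. Our instances are master problems of this form, with polynomial pricing.

Linear programs with exponentially many rows and columns, described by a circuit, are known to be EXP-complete; see Feigenbaum et al. [18] for zero-sum games. In that setting a reduction is free to design the constraint matrix. In Theorem 3 the polytope is fixed by $k$, the formulation has $20k$ rows, and the reduction chooses only the costs.

## 3 The idea

We give every index a label in a vector space over $\mathbb F_2$, in the spirit of Gomory's group relaxation [20]. This singles out $2^d$ of the $\{0,\frac12\}$-cuts, one for each point $\xi$ of the cube $\{-1,1\}^d$. Their slacks at $x$ form a polynomial $g_x(\xi)$, to which each positive component of $x$ contributes at most one nonconstant monomial.

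If $x$ satisfies these cuts, then $g_x\ge0$. The main step is a converse: a small multiple of *every* nonnegative polynomial on a suitable set of monomials equals $g_x$ for some $x$ that satisfies *all* split cuts. Questions about the closures thereby become questions about nonnegative polynomials on the cube. Such polynomials may need many monomials, and they can encode exponentially long computations.

For the complexity results, costs are given by a *diagram*. This is a directed graph with layers $0,\dots,k$ and a single node in layer 0. Each node of layer $i-1$ has one arc to layer $i$ for every element of the $i$-th index set. Each node of layer $k$ carries a number written in binary. A $k$-tuple determines a path, and its cost is the number at the end of this path. For a given class of cuts we consider the following problem.

- INSTANCE: $k$ index sets of size 20 and a diagram with integer costs.
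- QUESTION: Is the optimum over the closure equal to the cost of a cheapest assignment?

## 4 The $k$-index assignment polytope

### 4.1 Closures

Let $I_1,\dots,I_k$ be disjoint sets of size $n$. Their $m=kn$ members are called *elements*, and the members of $I_1\times\dots\times I_k$ are called *tuples*. Put
$$P=\Big\{x\ge0:\ \sum_{a\ni v}x_a=1\text{ for every element }v\Big\}.$$
The integer points of $P$ are the *assignments*, and $P_I$ is their convex hull. Given costs $c$, we write $z(Q)=\min\{cx:x\in Q\}$.

A *split* consists of an integer vector $\pi$ and an integer $\pi_0$. Its *strip* is the open set $\pi_0<\pi x<\pi_0+1$. A *split cut* is an inequality valid for all points of $P$ outside some strip, and the split cuts define the split closure $P_S$ [10]. The Chvátal closure $P_C$ is defined by the integer inequalities $\pi x\le\pi_0$ for which $\pi x<\pi_0+1$ holds on $P$. We use the subscripts $S$ and $C$ for other polytopes as well. The $\{0,\frac12\}$-closure $P_{1/2}$ consists of the points of $P$ with
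$$\sum_{a:\,|a\cap U|\text{ odd}}x_a\ge1\qquad\text{for every set $U$ of elements with $|U|$ odd.}\tag{1}$$
We have $P_I\subseteq P_S\subseteq P_C\subseteq P_{1/2}\subseteq P$.

For $u\in\mathbb R^m$ write $u(a)=\sum_{v\in a}u_v$ and $\bar u=\sum_v u_v$. Let $f_a$ and $f_0$ be their fractional parts. If $f_0\neq0$, the Gomory mixed-integer cut
$$\sum_a\min\Big\{\frac{f_a}{f_0},\frac{1-f_a}{1-f_0}\Big\}\,x_a\ge1\tag{2}$$
is a split cut with coefficients in $[0,1]$. The next lemma is known [2, 12]. We include a proof, using the linear program of Bonami [6], because we need the bound on $D$.

**Lemma 1** *A point of $P$ lies in $P_S$ if and only if it satisfies (2) for every $u$ such that $f_0\ne0$ and $Du$ is integral for some positive integer $D\le m^m$.*

*Proof* Let $x\in P$ violate a cut from the split $(\pi,\pi_0)$. Then $\rho=\pi x-\pi_0$ lies in $(0,1)$. Consider
$$\max\Big\{\pi y:\ 0\le y\le x,\ \sum_{a\ni v}y_a=\rho\text{ for all }v\Big\}.$$
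The feasible point $\rho x$ has value below $\rho(\pi_0+1)$. No feasible $y$ has value exactly $\rho(\pi_0+1)$, for then $x$ would be a convex combination of $y/\rho$ and $(x-y)/(1-\rho)$, two points of $P$ outside the strip. So the maximum is below $\rho(\pi_0+1)$.

An optimal basis gives a dual solution $u$ whose common denominator $D$ is a subdeterminant of the constraint matrix, so $D\le m^m$. With $\eta_a=u(a)-\pi_a$, duality gives $\rho\bar u+\sum_a x_a\eta_a^-<\rho(\pi_0+1)$. Put $f=\bar u-\pi_0$. Since $\sum_a x_a\eta_a=f-\rho$, we get
$$\sum_a x_a\eta_a^-<\rho(1-f),\qquad \sum_a x_a\eta_a^+<(1-\rho)f .$$
Hence $0<f<1$, so $f=f_0$, and $\sum_a x_a\big(\eta_a^+/f_0+\eta_a^-/(1-f_0)\big)<1$. As $\eta_a\equiv f_a\pmod 1$, each coefficient here is at least the one in (2). Thus $x$ violates (2). $\square$

### 4.2 Labels

Fix integers $q\ge1$, $r\ge0$ and $n\ge100r+20$, and let $k=3q$. Group the index sets into $q$ *blocks* of three. Let $\Gamma$ be the $\mathbb F_2$-vector space with basis $\tau_j,e_{j1},\dots,e_{jr}$ for $j=1,\dots,q$. Put $\tau=\tau_1$.

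Consider block $j$, and write $e_i$ for $e_{ji}$. We label its elements as follows.

- For each $i$, the first set has 10 elements labelled $e_i$ and 10 labelled $e_i+\tau_j$. The second set has 20 elements labelled $e_i$, and the third has 10.
- In each of the three sets, $\lfloor n/2\rfloor$ further elements are labelled $\tau_j$. The rest are labelled 0.
- If necessary, one label 0 is changed to $\tau_j$, so that the labels of the block add up to $\tau$ if $j=1$ and to 0 otherwise.

A *class* consists of all elements of one index set that share a label. Every class has at least 9 elements.

The *type* $h(a)\in\Gamma$ of a tuple is the sum of its labels. Because classes are large, any type that occurs is the type of a tuple disjoint from any three given tuples.

**Definition 1** A tuple is *neutral* if its labels in every block $j$ form one of the patterns
$$(0,0,0),\quad(0,\tau_j,\tau_j),\quad(\tau_j,0,\tau_j),\quad(\tau_j,\tau_j,0),\tag{3}$$
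$$(0,e_i,e_i),\quad(e_i,0,e_i),\quad(e_i,e_i,0),\quad(e_i+\tau_j,e_i,\tau_j)\qquad(1\le i\le r).\tag{4}$$
A *switch* consists of two pairs $\{a,b\}$ and $\{a',b'\}$ of disjoint neutral tuples that cover the same elements.

Neutral tuples have type 0.

**Lemma 2** *Given at most three pairwise disjoint tuples, there is a point of $P$ in which they have value 1 and every other tuple of the support is neutral. If their types add up to $\tau$, this point can be chosen to be an assignment.*

*Proof* Delete the given tuples. We cover the rest of each block by patterns, allowing fractional multiplicities.

For each $i$, use the last pattern in (4) once for every remaining label $e_i+\tau_j$. The numbers $b_1,b_2,b_3$ of labels $e_i$ left in the three sets then lie between 7 and 13. Use $(e_i,e_i,0)$ with multiplicity $(b_1+b_2-b_3)/2\ge0$, and the other two patterns symmetrically. At most 25 triples are used for each $i$.

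Put $\delta=25r+3$. Each set now has the same amount $n'\ge n-\delta$ left, all with label 0 or $\tau_j$. The amounts $s_1,s_2,s_3$ with label $\tau_j$ lie between $n/2-1-\delta$ and $n/2+1$. Use $(\tau_j,\tau_j,0)$ with multiplicity $(s_1+s_2-s_3)/2$, and its two permutations symmetrically. Use $(0,0,0)$ with multiplicity $n'-(s_1+s_2+s_3)/2$. These numbers are nonnegative because $n\ge4\delta+6$.

Spread each multiplicity evenly over the triples of undeleted elements with that pattern. After normalisation, every block has a probability distribution on triples with uniform marginals. The product of these distributions, scaled back, completes the required point.

If the types add up to $\tau$, the undeleted labels add up to 0. Then each sum $b_1+b_2+b_3$ is even, and so is $s_1+s_2+s_3$. All multiplicities are integers, so the rest of each block can be partitioned into triples with patterns (3) and (4). Joining these triples across the blocks gives an assignment. $\square$

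**Lemma 3**

*(a) Let $\alpha$ be a real function on tuples with $\alpha_a+\alpha_b=\alpha_{a'}+\alpha_{b'}$ for every switch. Then there is a vector $u\in\mathbb R^m$ with $\alpha_a=u(a)$ for all neutral $a$.*

*(b) Suppose that $u(a)$ is an integer for all neutral $a$. Then there is a linear map $\omega:\Gamma\to\mathbb F_2$ such that, modulo 1, $\bar u\equiv\omega(\tau)/2$ and $u(a)\equiv\omega(h(a))/2$ for every tuple $a$.*

*Proof* (a) Let $v\ne v'$ be in one class. For a neutral tuple $a\ni v$, let $a'$ arise by replacing $v$ with $v'$. If neutral tuples $a$ and $b$ meet exactly in $v$, then $\{a,b'\}$ and $\{a',b\}$ form a switch, so $\alpha_{a'}-\alpha_a=\alpha_{b'}-\alpha_b$. Given any two neutral tuples through $v$, there is a third that meets each of them exactly in $v$. So this difference depends only on $v$ and $v'$.

Fix a representative of each class, and let $u_v$ be the change in $\alpha$ when the representative is replaced by $v$. After subtracting $u(a)$, the value $\alpha_a$ of a neutral tuple depends only on its labels.

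Exchanging one block between two disjoint neutral tuples is a switch. Hence $\alpha_a$ is now a sum of $q$ terms, each depending on the pattern in one block. Finally, the patterns of a block are linearly independent as incidence vectors on the classes. Indeed, only the last pattern in (4) uses the label $e_i+\tau_j$, the other three are independent on the classes labelled $e_i$, and the four patterns (3) are independent. So every function of the pattern is a sum of weights on the classes.

(b) We work modulo 1. Replacing one element of a neutral tuple shows that $u$ is constant on each class. Adding a constant on one index set and subtracting it on another changes neither $u(a)$ nor $\bar u$. Since tuples with all labels 0 are neutral, we may assume that $u\equiv0$ on every class labelled 0.

Now use neutral tuples whose labels vanish outside block $j$. Let $h$ be $\tau_j$ or $e_i$. The values of $u$ on the three classes labelled $h$ add up to 0 in pairs. So they are all 0 or all $\frac12$, and this defines $\omega(h)$. By the last pattern in (4), the value on the class labelled $e_i+\tau_j$ is $\omega(e_i+\tau_j)/2$. Thus every element with label $h$ has value $\omega(h)/2$, and both claims follow by summation. $\square$

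### 4.3 The split closure near one point

Extend $\tau$ to the basis of $\Gamma$ given above, and call the other basis vectors $\gamma_1,\dots,\gamma_d$. Here $d=q(r+1)-1\le m$. Write $h\in\Gamma$ as $h=h_0\tau+\sum_{i\in S(h)}\gamma_i$, and put $\sigma(h)=(-1)^{h_0}$.

On the cube $\{-1,1\}^d$, let $\chi_S(\xi)=\prod_{i\in S}\xi_i$. Let $\mathbb E$ denote the average over the cube. Every function on the cube has an expansion $g=\sum_S\hat g(S)\chi_S$, where $\hat g(S)=\mathbb E[g\chi_S]$. Note that
$$g\ge0\quad\Longrightarrow\quad|\hat g(S)|\le\mathbb E g\ \text{ for all }S.\tag{5}$$

Linear maps $\omega:\Gamma\to\mathbb F_2$ with $\omega(\tau)=1$ correspond to points of the cube through $\xi_i=(-1)^{\omega(\gamma_i)}$. Under this correspondence, the 0/1 value of $\omega(h)$ is
$$\ell_h(\xi)=\tfrac12\big(1-\sigma(h)\chi_{S(h)}(\xi)\big).$$
In particular $\ell_0=0$, $\ell_\tau=1$ and $\ell_h+\ell_{h+\tau}=1$.

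**Definition 2** The *slack polynomial* of $x\in P$ is $g_x=\sum_a x_a\ell_{h(a)}-1$.

Given $\omega$, let $U$ be the set of elements whose label is mapped to 1. Then $|U|$ is odd, and $g_x(\xi)$ is the slack of (1). Therefore
$$x\in P_{1/2}\quad\Longrightarrow\quad g_x\ge0.\tag{6}$$
Also, $g_x$ has at most $|sup(x)|$ nonconstant monomials.

Call a family $\mathcal S$ of subsets of $\{1,\dots,d\}$ *admissible* if $\emptyset\in\mathcal S$ and every $h$ with $S(h)\in\mathcal S$ is the type of some tuple. Fix such a family. We call these types, and the tuples having them, *allowed*. We use the following notation.

- $P(\mathcal S)$ is the set of points of $P$ supported on allowed tuples.
- $L$ is the span of the $\chi_S$ with $S\in\mathcal S$. It is also the span of the allowed $\ell_h$.
- $F$ is the set of assignments $x\in P(\mathcal S)$ with $g_x=0$.
- $x^0$ is the average of $F$.

By Lemma 2, any two disjoint allowed tuples of types $h$ and $h+\tau$ extend to a member of $F$. Since $|F|\le(n!)^k\le m^m$, we have $x^0_a\ge m^{-m}$ for every allowed $a$.

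**Lemma 4** *If $\alpha x=\alpha_0$ for all $x\in F$, there is a linear map $\Lambda:L\to\mathbb R$ with $\alpha x-\alpha_0=\Lambda(g_x)$ for all $x\in P(\mathcal S)$.*

*Proof* Take a switch, add to $\{a,b\}$ a disjoint tuple of type $\tau$, and apply Lemma 2. This gives a member of $F$, and replacing $a,b$ by $a',b'$ gives another. So Lemma 3(a) applies to $\alpha$. Subtracting a combination of the equations of $P$, we may assume that $\alpha$ vanishes on neutral tuples.

Then $\alpha_a+\alpha_b=\alpha_0$ for disjoint allowed tuples of types $h$ and $h+\tau$. Any two tuples of type $h$ have a common such partner $b$. So $\alpha_a$ equals a number $\alpha(h)$ that depends only on the type, with $\alpha(0)=0$ and $\alpha(h)+\alpha(h+\tau)=\alpha_0$.

For $S\in\mathcal S$ put $\Lambda(\chi_S)=\alpha_0-2\alpha\big(\sum_{i\in S}\gamma_i\big)$. Then $\Lambda(1)=\alpha_0$, and $\Lambda(\ell_h)=\alpha(h)$ for all allowed $h$. $\square$

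The next lemma says that, near $x^0$, an arbitrary split is no stronger than a single cut of the form (1).

**Lemma 5** *For every split there is a point $\xi$ of the cube with the following property. If a cut $\alpha x\ge\alpha_0$ from this split is tight at $x^0$, there is a number $\kappa\ge0$ such that $\alpha x-\alpha_0=\kappa\,g_x(\xi)$ for all $x\in P(\mathcal S)$.*

*Proof* Let $K\subseteq L$ be the convex cone generated by the polynomials $g_x$, where $x\in P(\mathcal S)$ lies outside the strip. We claim that, for some $\xi$,
$$K\supseteq\{g\in L:\ g(\xi)\ge0\}.\tag{7}$$
This implies the lemma. A valid inequality that is tight at $x^0$ is tight on all of $F$, so Lemma 4 gives a map $\Lambda$. This map is nonnegative on $K$. By (7), it is a nonnegative multiple of evaluation at $\xi$.

To prove (7), let $h$ be allowed. Apply Lemma 2 to two tuples of type $h$ and one of type $\tau$. This gives an assignment $x^h$ with
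$$g_{x^h}=2\ell_h.\tag{8}$$
So $\ell_h\in K$. If $-1\in K$, then also $-\ell_h=\ell_{h+\tau}-1\in K$. In that case $K=L$, and (7) holds for any $\xi$.

Suppose that $-1\notin K$. Then every point of $P$ supported on neutral tuples lies in the strip. Given a switch, Lemma 2 yields such a point with $x_a=x_b=1$, and replacing $a,b$ by $a',b'$ yields another. Their values of $\pi x$ differ by an integer and lie in the same open unit interval, so they are equal.

By Lemma 3(a), there is a vector $u$ with $\pi_a=u(a)$ for all neutral $a$. Let $\omega$ be given by Lemma 3(b). On $P$ we have
$$\pi x=\bar u+\sum_a\big(\pi_a-u(a)\big)x_a .$$
At a point supported on neutral tuples this gives $\pi_0<\bar u<\pi_0+1$. Hence $\omega(\tau)=1$ and $\bar u=\pi_0+\frac12$. Let $\xi$ be the point of the cube corresponding to $\omega$.

Let $h$ be allowed with $\ell_h(\xi)=0$. Apply Lemma 2 to a single tuple $a$ of type $h+\tau$. Since $\pi_a-u(a)\equiv\frac12\pmod1$, the resulting point $x$ has an integer value of $\pi x$. So it lies outside the strip, and $g_x=\ell_{h+\tau}-1=-\ell_h$ belongs to $K$.

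Thus $K$ contains $\pm\frac12(1-\chi_S(\xi)\chi_S)$ for all $S\in\mathcal S$. These functions span $\{g\in L:g(\xi)=0\}$. As $K$ also contains $\ell_\tau=1$, (7) follows. $\square$

**Lemma 6** *Let $\lambda=m^{-4m}$. For every $g\in L$ with $g\ge0$ and $\mathbb Eg=1$, there is a point $x\in P_S\cap P(\mathcal S)$ with $g_x=\lambda g$.*

*Proof* Write $h_S=\sum_{i\in S}\gamma_i$. Using the assignments in (8), put
$$y=\tfrac12\sum_{S\in\mathcal S}\hat g(S)\big(x^{h_S+\tau}-x^{h_S}\big),\qquad x=x^0+\lambda y.\tag{9}$$
By (5), $\|y\|_1\le n2^d\le m^m$, so $\|x-x^0\|_1\le m^{-3m}$. Hence $x\in P(\mathcal S)$. Since $\ell_{h_S+\tau}-\ell_{h_S}=\chi_S$, we have $g_x=\lambda g$.

Consider a cut from Lemma 1. If it is tight at $x^0$, then $x$ satisfies it by Lemma 5. Otherwise, write $f_0=D'/D$. The coefficients of the cut have common denominator $D'(D-D')\le m^{2m}$, and the components of $x^0$ have common denominator $|F|\le m^m$. So the slack at $x^0$ is at least $m^{-3m}$. The coefficients lie in $[0,1]$, so $x$ satisfies this cut too. $\square$

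All our cost vectors have the same form. Given a function $\varphi$ on the cube and a number $M\ge0$, a tuple $a$ of type $h$ gets the cost
$$c_a=\hat\varphi(\emptyset)-\sigma(h)\hat\varphi(S(h))+\begin{cases}0&\text{if $a$ is allowed,}\\ M&\text{otherwise.}\end{cases}\tag{10}$$
The first two terms add up to $2\mathbb E[\varphi\ell_h]$. Let $W(x)$ be the total value in $x$ of the tuples that are not allowed, and put $z_0=2\hat\varphi(\emptyset)$. Then
$$cx=z_0+2\,\mathbb E[\varphi g_x]+M\,W(x)\qquad\text{for all }x\in P.\tag{11}$$
Every assignment in $F$ costs $z_0$.

## 5 The support of optimal solutions

### 5.1 Three indices

We use the inequality of Bohnenblust and Hille [5]. There is an absolute constant $C$ such that the coefficients of every real trilinear form $H$ on $\mathbb R^p\times\mathbb R^p\times\mathbb R^p$ satisfy
$$\Big(\sum_{i,j,l}|H_{ijl}|^{3/2}\Big)^{2/3}\le C\max_{\xi\in\{-1,1\}^{3p}}|H(\xi)|.\tag{12}$$

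**Theorem 1** *There is a constant $\beta>0$ such that, for $k=3$ and all sufficiently large $n$, there are integer costs in $[0,n]$ with the following two properties:*

- *$z(P_S)<z(P_I)$;*
- *every $x\in P_{1/2}$ with $cx<z(P_I)$ has $|sup(x)|\ge\beta n^3$.*

*In particular, every optimal point of $P_{1/2}$, of $P_C$ and of $P_S$ has $\Omega(n^3)$ positive components.*

*Proof* Take $q=1$ and $r=d=3p$, where $p=\lfloor(n-20)/300\rfloor$. Divide $\{1,\dots,d\}$ into three groups of size $p$. Let $\mathcal S$ consist of $\emptyset$ and the $p^3$ sets with one member from each group. The patterns $(e_i,e_j,e_l)$ and $(e_i+\tau,e_j,e_l)$ show that $\mathcal S$ is admissible.

Choose signs $\varepsilon_S$ for the nonempty $S\in\mathcal S$ such that $G=\sum_S\varepsilon_S\chi_S$ satisfies $|G|\le3p^2$ on the cube. Such signs exist: by Hoeffding's inequality, random signs fail with probability at most $2^{3p}\cdot2e^{-9p/2}<1$. Use (10) with $\varphi=p-6G$ and $M=p$. The costs take the values $0$, $p\pm6$ and $2p$.

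The function $g=1+G/(3p^2)$ is nonnegative, has mean 1, and satisfies $\mathbb E[\varphi g]=-p$. By Lemma 6 and (11), $z(P_S)<z_0$.

Now let $x\in P_{1/2}$ have $T$ positive components. Let $H$ be the part of $g_x$ formed by the nonconstant monomials in $\mathcal S$. The other nonconstant monomials add up to at most $W(x)/2$ in absolute value. By (6), $H\ge-B$, where $B=\mathbb Eg_x+W(x)/2$. Since $H(-\xi)=-H(\xi)$, we get $|H|\le B$.

The form $H$ has at most $T$ nonzero coefficients. Hölder's inequality and (12) give $\sum_S|\hat H(S)|\le CT^{1/3}B$. By (11),
$$cx-z_0=2pB-12\sum_S\varepsilon_S\hat H(S)\ \ge\ 2B\big(p-6CT^{1/3}\big).$$
So $cx<z_0$ implies $T>(p/(6C))^3$. For large $n$ this bound exceeds $n$, so no assignment costs less than $z_0$. Thus $z(P_I)=z_0$. $\square$

**Remark 1** Adding the clique inequalities of types I and II [3, 14] does not change the conclusion. The point $x^0$ is invariant under permutations within classes. So each of its components is at most $1/81$, and the triples sharing two given elements have total value at most $1/9$. The left-hand side of every clique inequality is therefore at most $1/3$ at $x^0$, and the point (9) satisfies all of them.

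### 5.2 Many indices

From here to the end of Section 5.2, and throughout Section 6, we take $r=0$ and $n=20$. Then $d=q-1$. Every member of $\Gamma$ is the type of a tuple, so every family containing $\emptyset$ is admissible.

**Theorem 2** *Let $n=20$ and $k=3q$, with $q\ge7$.*

*(a) There are integer costs in $[0,k]$ such that $z(P_S)<z(P_I)$ and every $x\in P_{1/2}$ with $cx<z(P_I)$ has $|sup(x)|\ge2^{q-2}$.*

*(b) There are costs in $\{0,1,2\}$ such that $z(P_{1/2})=z(P_I)$, while adding fewer than $2^{q-1}$ split cuts of $P$ to $P$ always leaves the optimum below $z(P_I)$.*

*Proof* Let $\mathcal S$ contain all subsets.

(a) Take $\varphi=d-1-\sum_i\xi_i$. This function is $-1$ at the all-ones point $\mathbf 1$ and at least 1 elsewhere. Apply Lemma 6 to the function that is $2^d$ at $\mathbf 1$ and 0 elsewhere. This gives $z(P_S)\le z_0-2\lambda$.

Let $x\in P_{1/2}$ have $cx<z_0$ and $T$ positive components. By (6) and (11), $g_x(\mathbf 1)>\sum_{\xi\ne\mathbf 1}g_x(\xi)$. Together with (5), this gives
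$$2^{d-1}\,\mathbb Eg_x<g_x(\mathbf 1)=\sum_S\hat g_x(S)\le(T+1)\,\mathbb Eg_x .$$
So $T\ge2^{d-1}$. Since $2^{d-1}>20$, we also get $z(P_I)=z_0$.

(b) Take $\varphi=1$. Then $cx=2+2\mathbb Eg_x$, so $z(P_{1/2})=z(P_I)=2$. Consider fewer than $2^d$ split cuts. Lemma 5 attaches a point of the cube to each of them, so some point $\xi^*$ is attached to none.

Let $g$ be $-1$ at $\xi^*$ and 0 elsewhere, and define $y$ as in (9). For small $\mu>0$, the point $x^0+\mu y$ lies in $P$ and has slack polynomial $\mu g$. It satisfies the given cuts that are tight at $x^0$ by Lemma 5, and the others because $\mu$ is small. Its cost is below 2. $\square$

These theorems do not depend on how cuts are selected or discarded. Suppose that an algorithm adds only split cuts of $P$, and stops when its optimal solution violates no inequality (1). That solution lies in $P_{1/2}$ and costs at most $z(P_S)$. On the instances of Theorems 1 and 2(a), it therefore has the stated support.

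### 5.3 Cuts with a tolerance

Exactness is needed for exponential support. The following bound holds for all $n$ and $k$. Its proof is the sampling argument of Lipton and Young [22].

**Proposition 1** *Let $x\in P_S$ and $0<\delta<1$. There is a point $x'\in P$ with $cx'=cx$ and $|sup(x')|=O(nm^3\log m/\delta^2)$ that satisfies every cut of Lemma 1, and hence every inequality (1), with right-hand side $1-\delta$.*

*Proof* Write $x$ as a convex combination of extreme points of $\{y\in P:cy=cx\}$. Each has at most $m+1$ positive components. Let $x'$ be the average of $s$ independent samples from this combination.

The left-hand side of (2) at a sample lies in $[0,n]$ and has mean at least 1. By Chernoff's bound, its value at $x'$ is below $1-\delta$ with probability at most $e^{-\delta^2s/(2n)}$. Since $u$ matters only modulo 1, there are at most $m^{m(m+1)}$ cuts. So $s=O(nm^2\log m/\delta^2)$ suffices. $\square$

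## 6 The complexity of the closure bound

### 6.1 Simulating a large linear system

Let $R(\varepsilon,y)\in\{-16,\dots,15\}$ be computed by a Boolean circuit, where $\varepsilon\in\{-1,1\}^4$ and $y=(y_1,\dots,y_4)$ with $y_l\in\{0,1\}^s$. Let $\theta(R)$ be the least $\theta\ge0$ for which there are functions $V_1,\dots,V_4:\{0,1\}^s\to\mathbb R$ with
$$\sum_{l=1}^4\varepsilon_lV_l(y_l)\le R(\varepsilon,y)+\theta\qquad\text{for all }\varepsilon,y.\tag{13}$$
Taking all $V_l=0$ shows that $\theta(R)\le16$.

**Lemma 7** *From the circuit one can construct in polynomial time a diagram with $n=20$ and half-integral costs such that $z(P_I)=z_0$ and*
$$z_0-40\,\theta(R)\ \le\ z(P_{1/2})\ \le\ z(P_S)\ \le\ z_0-2\lambda\,\theta(R).$$

*Proof* We may assume that the circuit has at least six gates, each with at most two inputs, and that five gates hold the binary digits of $R+16$. Give the cube one coordinate for each $\varepsilon_l$, each bit of each $y_l$, and each gate. Call a point *consistent* if every gate has the correct value given its inputs. At most a fraction $2^{-6}$ of the points are consistent.

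Let $\tilde R\in[-16,15]$ be the number represented by the five output coordinates, and put
$$\varphi=\tilde R+48\cdot(\text{number of incorrect gates}).$$
Then $\varphi=R$ at consistent points, and $\varphi\ge32$ elsewhere. The polynomial $\varphi$ has degree at most three and half-integral coefficients.

Let $\mathcal S$ contain all sets of coordinates except those which, for some $l$, consist of $\varepsilon_l$ together with a subset of the bits of $y_l$. The excluded monomials span exactly the functions $\sum_l\varepsilon_lV_l(y_l)$. Use the costs (10) with $M=32$. Write $\theta=\theta(R)$.

*The diagram.* For a tuple of type $h$, the parity of the number of nonzero labels in block 1 determines $\sigma(h)$. The parity in block $i+1$ determines whether $i\in S(h)$. While reading the tuple, the diagram remembers:

- the sign, and the parity in the current block;
- the part of $S(h)$ read so far, or the fact that it has more than three members;
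- for each $l$, whether $S(h)$ can still be an excluded set for $l$.

This needs $O(d^3)$ nodes per layer, and it determines the cost (10).

*The integer optimum.* Let $x$ be an assignment with $g_x\ne0$. Then $0\le g_x\le20$. Every $\mathbb E\ell_h$ is a multiple of $\frac12$, so $\mathbb Eg_x\ge\frac12$. Hence
$$\mathbb E[\varphi g_x]\ge32\cdot\tfrac12-48\cdot20\cdot2^{-6}>0.$$
By (11), no assignment costs less than $z_0$.

*The lower bound.* Take a solution of (13), and regard its left-hand side as a function $\psi$ on the cube. Then $\psi\le32$. Reversing all signs $\varepsilon_l$ shows that $|\psi|\le32$. It follows that $\varphi\ge\psi-\theta$ everywhere.

We have $\mathbb E\psi=0$. Further, $\mathbb E[\psi\ell_h]$ is 0 for allowed $h$ and at least $-16$ for all $h$. For $x\in P_{1/2}$, (6) therefore gives
$$\mathbb E[\varphi g_x]\ge\mathbb E[\psi g_x]-\theta\,\mathbb Eg_x\ge-16W(x)-20\theta .$$
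By (11), $cx\ge z_0-40\theta$.

*The upper bound.* We may assume that $\theta>0$. By linear programming duality for (13), there is a probability distribution on the pairs $(\varepsilon,y)$ under which $R$ has mean $-\theta$ and every function $\varepsilon_lV(y_l)$ has mean 0. Transfer it to the consistent points, and let $g$ be its density with respect to the uniform distribution on the cube. Then $g\ge0$, $\mathbb Eg=1$, $g\in L$ and $\mathbb E[\varphi g]=-\theta$. Lemma 6 and (11) give the bound. $\square$

It is more convenient to work with one function $V$. A *short system* has a real variable $V(y)$ for each nonzero $y\in\{0,1\}^s$. Each of its inequalities says that a sum of at most four terms $\pm V(y)$, with repetitions allowed, is at most an integer in $[-3,3]$. No left-hand side is identically zero. The system is given by a circuit that, for any such sum, returns the least right-hand side with which this linear form occurs, or reports that it does not occur. To *relax the system by $\delta$* is to add $\delta\ge0$ to every right-hand side.

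**Lemma 8** *From a short system one can construct in polynomial time a circuit $R$ such that:*

*(a) if the system relaxed by $\delta$ has a solution with values in $[0,3]$, then $\theta(R)\le\delta$;*

*(b) the system relaxed by $5\theta(R)$ has a solution.*

*Proof* Put $V(0)=0$ and consider the linear form $\sum_l\varepsilon_lV(y_l)$. Let $R(\varepsilon,y)$ be 0 if the form vanishes identically, its least right-hand side if it occurs in the system, and 12 otherwise. For (a), take all $V_l=V$.

For (b), take a solution of (13) with $\theta=\theta(R)$. The rows with all $y_l=0$ give $|V_l(0)|\le\theta$. Next, for $l\ne1$, consider the rows with $y_1=y_l$, $\varepsilon_1=-\varepsilon_l$ and the other two strings zero. Averaging over the other two signs gives $|V_1(y_1)-V_l(y_1)|\le\theta$. Set $V=V_1$ on nonzero strings. Replacing every $V_l$ by $V$ changes the left-hand side of (13) by at most $4\theta$. $\square$

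### 6.2 The first closure

Recall that EXP is the class of languages decidable in time $2^{\mathrm{poly}}$, and that $\mathrm P\ne\mathrm{EXP}$ by the time hierarchy theorem.

We use a theorem of Goldwasser, Kalai and Rothblum [19]: every language in P has a public-coin interactive proof whose verifier runs in logarithmic space and polynomial time. The verifier reads its coins and the prover's messages once, in order. Against the best prover, it accepts with probability at least $2/3$ on members of the language and at most $1/3$ on other inputs.

**Theorem 3** *Let $n=20$, let $k$ be part of the input, and let integer costs be given by a diagram. Let $Q$ be any one of $P_{1/2}$, $P_C$ and $P_S$.*

*(a) Both $z(P)$ and $z(P_I)$ can be computed in polynomial time.*

*(b) Deciding whether $z(Q)=z(P_I)$ is EXP-complete. It is EXP-hard even under the promise that either $z(P_{1/2})=z(P_I)$ or $z(P_S)\le z(P_I)-1$.*

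*(c) For every $s\ge1$ there is an instance of size polynomial in $s$ for which the denominator of $z(Q)$ exceeds $2^{2^s-9}$.*

*Proof* (a) To find $z(P)$, send a flow of value 20 through the diagram, requiring total flow 1 on the arcs of each element. This is a linear program of polynomial size. Every point of $P$ gives such a flow, and a path decomposition gives the converse.

To find $z(P_I)$, use dynamic programming over the layers. A state lists the current nodes of the 20 paths, and a transition distributes the next index set among them. With at most $w$ nodes per layer, there are at most $w^{20}$ states per layer and $20!$ transitions per state.

(b) The closures $P_{1/2}$ and $P_S$ have descriptions of exponential size, by (1) and Lemma 1. So does $P_C$, because its cuts can be derived from basic dual solutions $u$ reduced modulo 1, and these have common denominator at most $m^m$. There are $20^k$ variables. So the problem is in EXP.

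For hardness, fix a language in EXP. Padding its inputs to exponential length gives a language in P, to which we apply [19]. For a given unpadded input, a configuration of the verifier consists of its state, work tape, head positions and a step counter. It can be encoded as a nonzero string of polynomial length $s$, and its successors can be computed in polynomial time. We treat malformed strings as rejecting configurations.

Every configuration halts, reads one bit from the prover, or tosses one coin. A deterministic step counts as reading a bit that is ignored. Because of the counter, every run halts in fewer than $2^s$ steps. Let $y^0$ be the initial configuration, and let $y',y''$ denote the successors of $y$. Consider the system
$$\begin{aligned}
-V(y)&\le-3&&\text{if $y$ accepts,}\\
-V(y)&\le0&&\text{if $y$ rejects,}\\
V(y')-V(y)\le0,\quad V(y'')-V(y)&\le0&&\text{if $y$ reads a bit,}\\
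V(y')+V(y'')-V(y)-V(y)&\le0&&\text{if $y$ tosses a coin,}\\
V(y^0)&\le1.
\end{aligned}$$
Each inequality belongs to a configuration that appears in it. A given left-hand side can thus be looked up in polynomial time, so this is a short system. Let $R$ be given by Lemma 8.

Let $p(y)$ be the largest acceptance probability that a prover can achieve from $y$. Since the coins are public, $p(y)$ is the maximum of $p(y')$ and $p(y'')$ when $y$ reads a bit, and their average when $y$ tosses a coin.

If the input is not in the language, $V=3p$ solves the system. So $\theta(R)=0$.

If the input is in the language, take a solution of the system relaxed by $\delta=5\theta(R)$. By induction on $j$, we have $V(y)\ge3p(y)-(j+1)\delta$ whenever all runs from $y$ halt within $j$ steps. Hence $1+\delta\ge V(y^0)\ge2-2^s\delta$, which gives $\theta(R)\ge2^{-s-4}$.

Now apply Lemma 7 and multiply the costs by $2^{s+3}m^{4m}$, an even number with polynomially many digits. In the first case $z(P_{1/2})=z(P_I)$. In the second case $z(P_S)\le z(P_I)-1$. Since EXP is closed under complement, (b) follows.

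(c) Identify the nonzero strings with $1,\dots,N$, where $N=2^s-1$. Consider the short system
$$-V(1)\le-1,\qquad V(i)-2V(i+1)\le0\quad(1\le i<N),\qquad V(N)\le0 .$$
It has no solution, but $V(i)=2^{1-i}$ solves its relaxation by $2^{1-N}$. By Lemma 8, $0<\theta(R)\le2^{1-N}$. Apply Lemma 7 and double the costs. Then $z(P_I)$ is an integer, and $0<z(P_I)-z(Q)\le80\cdot2^{1-N}<2^{9-2^s}$. $\square$

By the promise in (b), even the rounded bound $\lceil z(Q)\rceil$ cannot be computed in polynomial time.

### 6.3 Closures of higher rank

We now show how to impose equations that take effect only after one round of cuts. Let $X$ be a rational polytope and let $Ax=b$ be an integer system with solution set $Z$. Choose $J\ge0$ such that $|b_i-A_ix|\le2^J$ for all rows $i$ and all $x\in X$. Define
$$\tilde X=\Big\{(x,w):\ x\in X,\ \ -1\le2w_{ijl}\le1,\ \ A_ix+\sum_{j=0}^J\sum_{l=1}^52^jw_{ijl}=b_i\ \text{ for all }i\Big\}.$$
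All variables of $\tilde X$ are treated as integer variables.

**Lemma 9** $(X_S\cap Z)\times\{0\}\ \subseteq\ \tilde X_S\ \subseteq\ \tilde X_C\ \subseteq\ (X_C\cap Z)\times\{0\}.$

*Proof* The inequalities $\pm w_{ijl}\le0$ are Chvátal–Gomory cuts of $\tilde X$, and so are all such cuts of $X$. This gives the last inclusion. The middle one holds for every polytope.

For the first, let $x\in X_S\cap Z$ and consider a strip $\pi_0<\pi x+\rho w<\pi_0+1$. We show that $(x,0)$ is a convex combination of points of $\tilde X$ outside it.

Call $w$ *balanced* if its entries lie in $[-\frac12,\frac12]$ and $\sum_{j,l}2^jw_{ijl}=0$ for all $i$. Suppose that some balanced $w$ has $|\rho w|\ge1$. Then either $(x,0)$ is outside the strip, or both points $(x,\pm w)$ are, and we are done. So assume that there is no such $w$.

Fix $i$ and $j$. The five integers $\rho_{ijl}$ do not contain two disjoint pairs of unequal numbers. Otherwise we could put $\frac12$ on the larger and $-\frac12$ on the smaller member of each pair, obtaining a balanced $w$ with $\rho w\ge1$. So four of the five have a common value $\rho_{ij}$.

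For $j<J$, put $\frac12$ on two such variables of level $j+1$ and $-\frac12$ on four such variables of level $j$. This vector is balanced, and $\rho w=\rho_{i,j+1}-2\rho_{ij}$ is an integer. It must be 0. Hence $\rho_{iJ}=2^J\rho_{i0}$.

Lift each $y\in X$ to $\tilde X$ by giving the four chosen variables of level $J$ in row $i$ the value $(b_i-A_iy)/2^{J+2}$, and all other new variables the value 0. This map is affine and sends $x$ to $(x,0)$. At the lift of $y$, the function defining the strip equals
$$\pi y+\sum_i\rho_{i0}(b_i-A_iy).$$
This is an affine function of $y$ with integer coefficients, so it defines a split of $X$. Since $x\in X_S$, the point $x$ is a convex combination of points of $X$ outside its strip. Their lifts are the required points. $\square$

An *extended system* consists of a diagram with $n=20$ and an explicit list of linear constraints with integer data. The variables are $x\ge0$ and some additional variables, and $x$ enters the constraints only through $cx$ and the sums $\sum_{a\ni v}x_a$. The flow formulation in Theorem 3(a), with the flow value left free, decides in polynomial time whether such a system has a real solution.

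**Theorem 4** *Fix $t\ge1$. The following statements hold for the $t$-th Chvátal closure and for the $t$-th split closure.*

*(a) It is EXP-hard to decide whether this closure is empty for a polytope given by an extended system, even if the polytope has no integer point.*

*(b) For every $q\ge7$ there is an extended system of size polynomial in $q$ for which this closure is nonempty and all its points have at least $2^{q-2}$ positive components.*

*Proof* For (a), start from the instances in the proof of Theorem 3(b). For (b), start from those of Theorem 2(a), with the costs multiplied by $m^{4m}$, so that $z(P_S)\le z(P_I)-2$. The latter costs have a small diagram, since they depend only on $\sigma(h)$ and on whether $|S(h)|$ is 0, 1 or larger.

Let $Y_1=\tilde X$, where $X=P$ and $Z$ is given by the equation $cx=z(P_I)-1$. This polytope has no integer point. By Lemma 9, both first closures of $Y_1$ are empty if $z(P_{1/2})=z(P_I)$. Both are nonempty if $z(P_S)\le z(P_I)-1$, because the convex set $P_S$ then meets $Z$. Every point of either closure has $x\in P_{1/2}$ and $cx<z(P_I)$. This proves both statements for $t=1$.

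Given $Y_t$, shift the additional variables by integers and add slack variables, so that $Y_t$ takes the form $\{y\ge0:Ay=b\}$ with integer data. This change and its inverse are integer affine maps, so it commutes with both closures.

Let $X=\{y\ge0:\sum_iy_i\le U\}$, where the integer $U$ is large enough that $X\supseteq Y_t$. Put $Y_{t+1}=\tilde X$. The simplex $X$ is integral, so $X_S=X_C=X$. By Lemma 9, both first closures of $Y_{t+1}$ equal $Y_t\times\{0\}$.

It follows that the $t$-th closure of $Y_t$ is a copy of the first closure of $Y_1$, with the same $x$-components, and that $Y_t$ has no integer point. Each step produces an extended system. The numbers $U$ and $2^J$ can be chosen with polynomially many digits, so each step increases the size polynomially. $\square$

## 7 Conclusion

Sparsity of the linear relaxation and of the integer hull does not carry over to the rank-one closures between them. For three indices, exhaustive separation of $\{0,\frac12\}$-cuts can raise $T$ from $3n$ to the order of $n^3$. The $O(T)$ bounds of [14] remain valid, but on such inputs they give no asymptotic gain over bounds in the number of variables. With column generation, the exact closure bound can require exponentially many columns, cuts and digits, and it is EXP-complete to decide whether it closes the gap.

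These are worst-case statements about exact closures. The constant in Theorem 1 is very small, and the gap of one in Theorem 3 uses exponentially large costs. By Proposition 1, polynomial support suffices for the first closure of $P$ when its cuts may be violated by an inverse polynomial amount.

Two questions remain open. What is the least support that suffices for a given tolerance? And does EXP-hardness for ranks $t\ge2$ hold for the assignment polytope itself, without additional variables?
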